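# Tight Rollout Complexity of Rejection-Sampling EM for Chain-of-Thought Reasoners

Claude

*Autonomous unpublished manuscript*

## Abstract

Rejection-sampling fine-tuning of a chain-of-thought (CoT) model is a Monte Carlo EM method whose main cost is the generation of rollouts. Yao et al. (2025) allocate rollouts across prompts to minimize gradient variance and prove a descent inequality. Given the exact acceptance rates, their theorem yields an $\varepsilon$-stationary point after $O(L\Delta V/\varepsilon^4)$ rollouts. Here $L$ is the smoothness constant, $\Delta$ is the initial gap, and $V$ is the variance constant of their allocation. Under the same smoothness condition, we give a first-order method that is never told an acceptance rate and, with high probability, lowers the true loss at every step. When the score bounds are at least $\sqrt L$, it needs $\widetilde O(\sqrt L\Delta V/\varepsilon^3)$ rollouts. We prove that this is optimal up to logarithms, even for a known Gaussian model. On the same problems, every method with uniform allocation needs $\widetilde\Omega(L\Delta V/\varepsilon^4)$ rollouts. If the inverse acceptance rates have only a bounded moment of order $\alpha\le 1/2$, the optimal rate is $\widetilde\Theta(\varepsilon^{-1-1/\alpha})$.

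## 1 Introduction

A reasoning model reads a prompt $x$, writes a rationale $y$, and gives an answer $z$, which a verifier accepts or rejects. With $y$ treated as latent, maximum likelihood training alternates two steps:

1. **E-step:** generate responses, called *rollouts*, and use the accepted ones as posterior samples.
2. **M-step:** move the parameters in the direction that makes those samples more likely.

Yao et al. (2025) proposed Gradient Variance Minimization (GVM) for the E-step. Let $p_i$ be the acceptance rate of prompt $i$ and $G_i^2$ the posterior second moment of its score. Before regularization, GVM gives prompt $i$ a share of the budget proportional to $G_i/\sqrt{p_i}$. With $N$ rollouts, the gradient variance is then at most $V/N$, where
$$V=\Big(\frac1m\sum_{i=1}^m\frac{G_i}{\sqrt{p_i}}\Big)^2 .$$
Their main result (Theorem 1) concerns an $L$-smooth complete-data log-likelihood and a step size $\eta\le 1/L$. It states that
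$$\mathbb E\,\mathcal L(\theta_{\rm final})-\mathcal L(\theta_0)\le-\frac\eta2\,\Delta_1+\frac{\eta^2L}{2}\,\Omega, \tag{1}$$
where $\Delta_1$ sums the expected squared gradients of the EM surrogates and $\Omega$ sums the gradient variances. Take one M-step per E-step, and suppose that the $p_i$ are known and $V$ stays bounded. Then (1) gives gradient norm $\varepsilon$ after $O(L\Delta/\varepsilon^2)$ steps of $O(V/\varepsilon^2)$ rollouts each.

This leaves three questions. Is the total $\varepsilon^{-4}$ optimal? Are the acceptance rates needed, given that they are hardest to estimate on the prompts that matter most? Could a better optimizer make dynamic allocation unnecessary? Our contributions answer all three.

1. **A faster guarantee without acceptance rates (Theorem 1).** We change the E-step so that its cost is proportional to the distance the parameters move. The descent inequality then holds pathwise for the true loss, with no variance term, and the rollout complexity falls from $\varepsilon^{-4}$ to $\widetilde O(\varepsilon^{-3})$. We assume no lower bound on the $p_i$ and no bound on importance weights.
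2. **A matching lower bound (Theorem 2).** For every $\alpha\in(0,1/2]$, the minimax rollout complexity under the condition $\frac1m\sum_iG_ip_i^{-\alpha}\le M$, with $G_i\ge\sqrt L$, is
$$\widetilde\Theta\Big(\frac{\sqrt L\,\Delta}{\varepsilon}\Big(\frac M\varepsilon\Big)^{1/\alpha}\Big).$$
The case $\alpha=1/2$ is the setting of GVM, with $M^2=V$.
3. **A separation from uniform allocation.** At $\alpha=1/2$, every learner that divides its budget equally among prompts needs $\widetilde\Omega(\varepsilon^{-4})$ rollouts, however it reuses its samples.

### 1.1 Related Work

**EM and maximum likelihood for reasoning.** Rejection-sampling fine-tuning (Dong et al., 2023) was connected to EM by Singh et al. (2023). Xiong et al. (2025) use sequential sampling for the log-likelihood objective. Tajwar et al. (2026) show that averaging the successful scores among $n$ rollouts gives an unbiased gradient of a truncated likelihood. Our method tracks that truncated gradient, but our guarantees concern the untruncated loss.

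**Rollout allocation.** Later allocation rules optimize a variance or a utility within a training step (Nguyen et al., 2026; Wang et al., 2026). Jiang et al. (2026) compare the time scales of a progressive rule and GRPO under a Pareto model. We know of no earlier matching bounds on the rollouts needed for a whole training run on this objective.

**Variance reduction.** Recursive gradient estimates come from SARAH and SPIDER (Nguyen et al., 2017; Fang et al., 2018). Shen et al. (2019) and Arjevani et al. (2020) estimate gradient differences by integrating along the step, and the latter adapt the batch size to the step length. For expected reward, Paczolay et al. (2026) obtain $O(\varepsilon^{-3})$ with first-order information and no assumption on importance weights.

These results need an unbiased oracle of bounded cost. Here an exact posterior sample costs $1/p_i$ rollouts, and on our hard instances that turns $\varepsilon^{-3}$ oracle calls back into roughly $\varepsilon^{-4}$ rollouts. We avoid this with randomized truncation (McLeish, 2011; Rhee and Glynn, 2015), a truncated form of the identity of Louis (1982), and the median selection of Nemirovski and Yudin (1983).

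**Lower bounds.** Our instance follows the chain principle of Carmon et al. (2020), with links revealed by rare events as in Arjevani et al. (2023). Those bounds concern gradient oracles. The $\varepsilon^{-3}$ bound of Paczolay et al. (2026) hides the actions and allows parameter-dependent rewards, and the authors note that it does not directly cover observed trajectories. Cesani et al. (2026) prove an $\varepsilon^{-2}$ bound for observed trajectories under gradient domination. In our bound the model is known, every response is observed, and the verifier is fixed.

## 2 Problem Formulation and EM Framework

There are $m$ prompts. A response $a=(y,z)$ to $x_i$ has density $\pi_\theta(a\mid x_i)$, with $\theta\in\mathbb R^D$. The verifier accepts a set $\mathcal A_i$ of positive probability, for example the responses with the correct answer. We minimize
$$\mathcal L(\theta)=-\frac1m\sum_{i=1}^m\ln p_i(\theta),\qquad p_i(\theta)=\pi_\theta(\mathcal A_i\mid x_i).$$
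In one rollout the learner chooses $(i,\theta)$, draws $a\sim\pi_\theta(\cdot\mid x_i)$, and sees $a$ and the verdict. This is its only access to the verifier.

### 2.1 Notation

The posterior $Q_i^\theta$ is $\pi_\theta(\cdot\mid x_i)$ conditioned on $\mathcal A_i$. Write
$$s_i(\theta,a)=\nabla\ln\pi_\theta(a\mid x_i),\qquad \mu_i(\theta)=\mathbb E_{Q_i^\theta}s_i(\theta,a).$$
Let $\mathcal S=\{\theta:\mathcal L(\theta)\le\mathcal L(\theta_0)\}$ and let $\Delta\ge\mathcal L(\theta_0)-\inf\mathcal L$. For a random vector, $\mathbb V(X)=\mathbb E\|X-\mathbb EX\|^2$. Tildes hide logarithms and constants depending on $\alpha$.

**Assumption 1.** For each $i$ and $a\in\mathcal A_i$, the function $\ln\pi_\theta(a\mid x_i)$ is finite and $L$-smooth in $\theta\in\mathbb R^D$.

**Assumption 2.** The learner has continuous functions $G_i(\theta)\ge G_*>0$ such that $\mathbb E_{Q_i^\theta}\|s_i(\theta,a)\|^2\le G_i(\theta)^2$ on $\mathcal S$.

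Assumption 1 is the hypothesis of (1). The $G_i$ can be the values used by GVM or any upper bounds on them, including one common constant. We measure difficulty by
$$\Phi(n)=\sup_{\theta\in\mathcal S}\frac1m\sum_iG_i\kappa_i,\qquad \kappa_i=\min\{1,(np_i)^{-1/2}\},\qquad M_\alpha=\sup_{\theta\in\mathcal S}\frac1m\sum_iG_ip_i^{-\alpha}.$$
For $0<\alpha\le1/2$ we have $\Phi(n)\le M_\alpha n^{-\alpha}$. From now on, $V=M_{1/2}^2$.

**Lemma 1 (Consequences of smoothness).** Under Assumption 1, $\nabla\ln p_i=\mu_i$, and for all $\theta,v$,
$$\mathcal L(\theta+v)\le\mathcal L(\theta)+\langle\nabla\mathcal L(\theta),v\rangle+\tfrac L2\|v\|^2, \tag{2}$$
$$p_i(\theta)\,\mathbb E_{Q_i^\theta}\,e^{\langle s_i(\theta,a),v\rangle}\le e^{L\|v\|^2/2}. \tag{3}$$

*Proof.* Drop the index $i$ and put $s=s(\theta,a)$. On $\mathcal A$,
$$\big|\ln(\pi_{\theta+v}/\pi_\theta)-\langle s,v\rangle\big|\le L\|v\|^2/2 .$$
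Integrating gives
$$1\ge p(\theta+v)\ge p(\theta)e^{-L\|v\|^2/2}\,\mathbb E_{Q^\theta}e^{\langle s,v\rangle},$$
which proves (3). In particular, $\|s\|$ has all exponential moments.

For $\|v\|\le r$ we have $\|\nabla\pi_{\theta+v}\|\le(\|s\|+Lr)e^{r\|s\|+Lr^2/2}\pi_\theta$. So $\int_{\mathcal A}\pi_{\theta+v}$ and $\int_{\mathcal A}s\,\pi_{\theta+v}$ are continuously differentiable in $v$, with the derivatives taken under the integral. This gives $\nabla\ln p=\mu$. Jensen's inequality in the last display gives (2). ∎

## 3 Dynamic Allocation with Recursive Gradient Estimates

### 3.1 Budget Scheduling without Acceptance Rates

**Randomly capped sampling.** Fix an integer $n\ge3$. A *probe* of prompt $i$ at $\theta$ first draws a cap $C\in\{1,\dots,n\}$ with $\Pr(C\ge j)=j^{-1/2}$ for $j\le n$. It then generates rollouts until two have been accepted or $C$ have been drawn.

In an unending sequence of rollouts, let $\tau_1<\tau_2$ be the positions of the first two acceptances and $a_1,a_2$ the accepted responses. Set
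$$W_r=\sqrt{\tau_r}\,\mathbf 1\{\tau_r\le C\},\qquad r=1,2.$$
A response that the probe does not reach has weight zero, so it is never needed.

**Lemma 2 (One probe).** The responses $a_1,a_2$ are independent draws from $Q_i^\theta$ and are independent of $(W_1,W_2)$. With $w_r(p)=\Pr(\mathrm{Bin}(n,p)\ge r)$,
$$\mathbb EW_r=w_r(p_i),\qquad \mathbb EW_r^2\le\sqrt{2n}\,\kappa_i,\qquad \mathbb E[\text{rollouts}]\le3\sqrt n\,\kappa_i .$$

*Proof.* In rejection sampling, the accepted values are i.i.d. and independent of their positions. Averaging over $C$ gives $\mathbb EW_r=\Pr(\tau_r\le n)$ and $\mathbb EW_r^2=\mathbb E[\sqrt{\tau_r}\,\mathbf 1\{\tau_r\le n\}]$. Since $\mathbb E\tau_2=2/p_i$, Jensen's inequality gives $\mathbb E\sqrt{\min(n,\tau_2)}\le\sqrt{2n}\,\kappa_i$, which bounds both second moments. The expected number of rollouts is
$$\mathbb E\sum_{j\le\min(n,\tau_2)}j^{-1/2}\le2\sqrt{2n}\,\kappa_i. \qquad ∎$$

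A probe thus costs $O(p_i^{-1/2})$ rollouts on average. Launching probes at a rate proportional to $G_i$ implements the square-root rule of GVM without knowledge of $p_i$.

**Estimating a gradient.** For a target accuracy $\varepsilon$, put
$$\varphi=\frac{\varepsilon}{120},\qquad \lambda=\frac{108\sqrt n}{\varphi},\qquad \Lambda=\max\Big\{2\sqrt{L\ln n},\ \frac L{G_*}\Big\}.$$
The estimator $\mathsf{Refresh}(\theta)$ runs a $\mathrm{Poisson}(\lambda G_i(\theta)/m)$ number of probes of each prompt $i$ at $\theta$. It returns the sum of their contributions
$$-\frac{W_1\,s_i(\theta,a_1)}{\lambda G_i(\theta)} .$$
Its mean is the truncated gradient $F(\theta)=-\frac1m\sum_iw_1(p_i(\theta))\,\mu_i(\theta)$.

**Estimating a change of gradient.** A parameter step changes the scores, the posteriors and the truncation weights. The second acceptance of a probe lets us account for the last two, because
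$$w_1(p)-p\,w_1'(p)=1-(1-p)^n-np(1-p)^{n-1}=w_2(p). \tag{4}$$
For a step $v$ with $b=\Lambda\|v\|\in(0,1]$, write $\theta^u=\theta+uv$. The estimator $\mathsf{Correct}(\theta,v)$ adds two independent kinds of contribution over all prompts $i$.

* **(a)** Run a $\mathrm{Poisson}(\lambda bG_i(\theta^1)/m)$ number of probes at $\theta^1$. Each contributes
$$-\frac{W_1\,\big(s_i(\theta^1,a_1)-s_i(\theta,a_1)\big)}{\lambda bG_i(\theta^1)} .$$
* **(b)** Draw a Poisson process on $[0,1]$ with intensity $\lambda bG_i(\theta^u)/m$, and run one probe at $\theta^u$ for each of its points $u$. Let $\bar\xi_r$ be $\langle s_i(\theta^u,a_r),v\rangle$ clipped to $[-b,b]$. The probe contributes
$$-\frac{(W_1\bar\xi_1-W_2\bar\xi_2)\,s_i(\theta,a_1)}{\lambda bG_i(\theta^u)} .$$

**Proposition 1.** Let Assumptions 1 and 2 hold, let $\Phi(n)\le\varphi$, and put $\nu=\varphi/2$.

1. For $\theta\in\mathcal S$, we have $\|F(\theta)-\nabla\mathcal L(\theta)\|\le\varphi$. The estimator $\mathsf{Refresh}(\theta)$ has mean $F(\theta)$, variance at most $\frac2{27}\nu^2$, and expected cost at most $324n$.
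2. If the segment $[\theta,\theta+v]$ lies in $\mathcal S$, the mean of $\mathsf{Correct}(\theta,v)$ is within $4b\varphi$ of $F(\theta+v)-F(\theta)$. Its variance is at most $\frac{25}{27}b\nu^2$, and its expected cost is at most $648bn$.

Appendix A.1 contains the proof. The bounds on the bias, variance and cost of a correction are all linear in the step length, which suggests the following algorithm.

> **Algorithm 1: Recursive GVM**
>
> **Input:** $\theta_0,\varepsilon,\delta,n,\Delta$ and a step size $\eta$.
>
> Put $K=\lfloor32\Delta/(3\eta\varepsilon^2)\rfloor$ and $R=\lceil\ln(2(K+1)/\delta)\rceil$. Initialize $R$ copies $g^1,\dots,g^R$ by independent calls to $\mathsf{Refresh}(\theta_0)$, and set $\ell=0$.
>
> For $t=0,1,\dots$:
> 1. Let $g_t$ be the median of the copies, as defined in Lemma 5. If $\|g_t\|\le3\varepsilon/4$, **return** $\theta_t$.
> 2. **M-step.** Set $\theta_{t+1}=\theta_t-\eta g_t$ and $b_t=\Lambda\eta\|g_t\|$.
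> 3. **E-step.** If $\ell+b_t\le1$, add an independent $\mathsf{Correct}(\theta_t,-\eta g_t)$ to each copy and increase $\ell$ by $b_t$. Otherwise, replace each copy by an independent $\mathsf{Refresh}(\theta_{t+1})$ and reset $\ell=0$.

### 3.2 Theoretical Results

**Theorem 1 (Pathwise decrease under smoothness).** Let Assumptions 1 and 2 hold. Let $\varepsilon>0$, $\delta\in(0,1)$ and $0<\eta\le1/L$, and let $n\ge3$ satisfy $\Phi(n)\le\varepsilon/120$. With probability at least $1-\delta$, Algorithm 1 stops at a time $t_*\le K$ with $\|\nabla\mathcal L(\theta_{t_*})\|\le\varepsilon$, it satisfies
$$\mathcal L(\theta_{t+1})-\mathcal L(\theta_t)\le-\frac{3\eta}8\|\nabla\mathcal L(\theta_t)\|^2\qquad\text{for every }t<t_*,$$
and it uses $O\big(nR(1+\Lambda\Delta/\varepsilon)\big)$ rollouts. The implied constant is absolute.

Taking $n=\lceil(120M/\varepsilon)^{1/\alpha}\rceil$ and $\eta=1/L$ gives explicit rates.

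**Corollary 1.** If also $M_\alpha\le M$ for some $\alpha\in(0,1/2]$, and $\varepsilon\le M$, the number of rollouts is
$$\widetilde O\bigg(\Big(1+\frac{\max\{\sqrt L,\,L/G_*\}\,\Delta}{\varepsilon}\Big)\Big(\frac M\varepsilon\Big)^{1/\alpha}\bigg).$$
For $\alpha=1/2$, $G_*\ge\sqrt L$ and $\varepsilon\le\sqrt L\Delta$, this is $\widetilde O(\sqrt L\Delta V/\varepsilon^3)$.

The next result shows that these rates are optimal.

**Theorem 2 (Lower bound, even under strong convexity).** For each $\alpha\in(0,1/2]$ there are constants $c_\alpha,C_\alpha>0$ with the following property. Let $\Delta\in(0,1]$, $M\ge4\sqrt L$ and $0<\varepsilon\le\sqrt L$. Put $\Gamma=M/\varepsilon$, and assume $\sqrt L\Delta/\varepsilon\ge C_\alpha\ln^3\Gamma$.

There are $m\ge c_\alpha\sqrt L/(\varepsilon\ln^2\Gamma)$ prompts, a known model of dimension $D\le C_\alpha\ln\Gamma$, and a finite family of verifiers such that:

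1. Every instance satisfies Assumptions 1 and 2 with $G_i\equiv\sqrt L$, and has $\mathcal L(\theta_0)\le\Delta$ and $M_\alpha\le M$. The function $-\ln\pi_\theta(a\mid x_i)$ is strongly convex in $\theta$.
2. Suppose a randomized learner spends at most
$$N_*=\frac{c_\alpha}{\ln^{2+2/\alpha}\Gamma}\cdot\frac{\sqrt L\Delta}{\varepsilon}\Big(\frac M\varepsilon\Big)^{1/\alpha}$$
rollouts **on each prompt**. Then, for some verifier in the family, its output $\hat\theta$ satisfies $\|\nabla\mathcal L(\hat\theta)\|>\varepsilon$ with probability at least $3/4$.

Both theorems are proved in Appendix A.

**Optimality.** A learner with total budget $N_*$ satisfies the restriction in part 2. So, in the stated range and for $G_*\ge\sqrt L$, Corollary 1 is tight in $L,\Delta,M$ and $\varepsilon$ simultaneously, up to logarithms. The convexity hypotheses in Theorems 2 and 3 of Yao et al. do not lower the worst-case complexity.

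**Necessity of dynamic allocation.** A learner that divides $mN_*$ rollouts equally among the prompts also satisfies the restriction. Uniform allocation therefore loses a factor $\widetilde\Omega(\sqrt L/\varepsilon)$. At $\alpha=1/2$ it needs $\widetilde\Omega(L\Delta V/\varepsilon^4)$ rollouts.

**Arbitrary acceptance rates.** If $G_i\equiv G$, Markov's inequality shows that, on $\mathcal S$, at most a fraction $2\mathcal L(\theta_0)/\ln n$ of the prompts have $p_i\le n^{-1/2}$. Hence
$$\Phi(n)\le G\big(n^{-1/4}+2\mathcal L(\theta_0)/\ln n\big).$$
Theorem 1 thus gives a finite budget, independent of $m$, with no condition on the acceptance rates. Since $\alpha$ in Theorem 2 can be arbitrarily small, no budget depending only on $L,G,\mathcal L(\theta_0)$ and $\varepsilon$ can be polynomial in $1/\varepsilon$.

## 4 Conclusion and Discussion

Under the smoothness and variance conditions of GVM, the worst-case rollout complexity of reaching a stationary point is $\widetilde\Theta(\varepsilon^{-3})$. Attaining it requires nonuniform allocation but no estimates of individual acceptance rates. A bounded moment of order $\alpha<1/2$ changes the exponent to $1+1/\alpha$.

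The upper bound is for Algorithm 1, not for the original GVM-RAFT implementation. It uses score bounds and one aggregate difficulty bound, which fixes $n$. Its probes are sequential, its constants are not optimized, and we have not tested it experimentally. The lower bound uses about $\sqrt L/\varepsilon$ prompts. We do not determine the optimal rate for a fixed number of prompts or for $\alpha>1/2$.

## Appendix A. Missing Proofs

### A.1 Proof of Proposition 1

We use Lemma 2 and the Poisson formulas of Appendix B throughout.

**Refresh.** Since $1-w_1(p_i)\le e^{-np_i}\le\kappa_i$ and $\|\mu_i\|\le G_i$, we have $\|F-\nabla\mathcal L\|\le\Phi(n)\le\varphi$. The mean of the estimator is $F(\theta)$, and its variance is at most
$$\sum_i\frac{\lambda G_i}m\cdot\frac{\sqrt{2n}\,\kappa_iG_i^2}{(\lambda G_i)^2}\le\frac{\sqrt{2n}\,\varphi}\lambda\le\frac2{27}\nu^2 .$$
Its expected cost is at most $3\lambda\sqrt n\,\varphi=324n$.

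**Mean of a correction.** Fix a prompt and drop its index. Let $\mathbb E_u$ denote expectation under $Q^{\theta^u}$, and put
$$p=p(\theta^u),\qquad s_0=s(\theta,a),\qquad \xi=\langle s(\theta^u,a),v\rangle,\qquad \Psi(u)=w_1(p)\,\mathbb E_us_0 .$$
Differentiation under the integral, justified in Lemma 1, gives
$$\frac{dp}{du}=p\,\mathbb E_u\xi,\qquad \frac d{du}\mathbb E_us_0=\mathbb E_u[s_0\xi]-\mathbb E_us_0\,\mathbb E_u\xi .$$
By (4),
$$\Psi'(u)=w_1(p)\,\mathbb E_u[s_0\xi]-w_2(p)\,\mathbb E_us_0\,\mathbb E_u\xi .$$
Without clipping, this is the mean of the numerator in (b). The mean of the numerator in (a) is $w_1(p(\theta^1))\mu(\theta^1)-\Psi(1)$. Also $\Psi(0)=w_1(p(\theta))\mu(\theta)$. So the unclipped estimator has mean exactly $F(\theta+v)-F(\theta)$.

**Clipping bias.** Put $\varsigma^2=L\|v\|^2$, so that $b^2\ge4\varsigma^2\ln n\ge4\varsigma^2$. By (3) and Chernoff's bound,
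$$p\,Q^{\theta^u}(|\xi|>x)\le2e^{-x^2/(2\varsigma^2)} .$$
Therefore
$$p\,\mathbb E_u(|\xi|-b)_+^2\le\int_0^\infty4x\,e^{-(b+x)^2/(2\varsigma^2)}\,dx\le4\varsigma^2e^{-b^2/(2\varsigma^2)}\le\frac{b^2}{n^2}.$$
Write $G=G(\theta^u)$. Since $L\|v\|\le bG_*\le G$, we have $\mathbb E_u\|s_0\|^2\le4G^2$. Moreover $w_2(p)\le w_1(p)\le\min\{1,np\}\le\sqrt{np}$. By Cauchy–Schwarz, clipping changes the mean of the numerator in (b) by at most
$$2\sqrt{np}\cdot2G\cdot\frac b{n\sqrt p}=\frac{4bG}{\sqrt n}\le4bG\kappa .$$
Averaging over prompts and over $u$ bounds the bias by $4b\varphi$.

**Variance and cost.** In (a), the score difference has norm at most $bG$, so the numerator has second moment at most $\sqrt{2n}\,\kappa b^2G^2$. In (b), the second moment is at most
$$2b^2\,\mathbb E(W_1^2+W_2^2)\cdot4G^2\le16\sqrt{2n}\,\kappa b^2G^2 .$$
The total variance is therefore at most $17\sqrt{2n}\,b\varphi/\lambda\le\frac{25}{27}b\nu^2$. Each of the two parts has expected cost at most $3\lambda b\sqrt n\,\varphi=324bn$. ∎

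### A.2 Proof of Theorem 1

**Descent.** Call time $t$ *good* if $\|g_t-\nabla\mathcal L(\theta_t)\|\le\varepsilon/4$. If the algorithm stops at a good time, its output has gradient norm at most $\varepsilon$. If it continues at a good time, then
$$\|\nabla\mathcal L(\theta_t)\|\ge\max\{\varepsilon/2,\ \tfrac23\|g_t\|\}.$$
For $0\le\eta'\le\eta$, inequality (2) then gives
$$\begin{aligned}\mathcal L(\theta_t-\eta'g_t)-\mathcal L(\theta_t)&\le-\frac{\eta'}2\|\nabla\mathcal L(\theta_t)\|^2+\frac{\eta'}2\|g_t-\nabla\mathcal L(\theta_t)\|^2\\&\le-\frac{3\eta'}8\|\nabla\mathcal L(\theta_t)\|^2\ \le\ -\frac{\varepsilon\eta'}8\|g_t\|.\end{aligned}\tag{5}$$

Let $\zeta$ be the first time that is not good or at which the algorithm stops. We freeze the process at $\zeta$. By (5), every segment traversed up to $\theta_\zeta$ lies in $\mathcal S$, and
$$\zeta\le K,\qquad\sum_{t<\zeta}b_t\le\frac{8\Lambda\Delta}\varepsilon. \tag{6}$$
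So Proposition 1 applies, conditionally on the past, to every call used to form $g_0,\dots,g_\zeta$.

**Accuracy.** An *epoch* consists of a refresh and the corrections that follow it. There are at most $K+1$ epochs. Condition on the history just before one of them.

For copy $r$, let $Z_j^r$ be the sum of its first $j$ estimators in the epoch, each centered at its conditional mean. Given the past, the $R$ increments at stage $j$ are independent, with variances at most $c_j\nu^2$. Here $c_j=2/27$ for the refresh and $c_j=25b/27$ for a correction. These numbers are predictable, and the reset rule ensures $\sum_jc_j\le1$. Since
$$\mathbb E\big[1+\|Z_j^r\|^2/\nu^2\mid\text{past}\big]\le\big(1+\|Z_{j-1}^r\|^2/\nu^2\big)e^{c_j},$$
the process
$$Y_j=\exp\Big(-R\sum_{l\le j}c_l\Big)\prod_{r=1}^R\big(1+\|Z_j^r\|^2/\nu^2\big),$$
stopped at the end of the epoch, is a nonnegative supermartingale with $Y_0=1$.

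If at least half of the copies have $\|Z_j^r\|>10\nu$, then $Y_j\ge(10/e)^R\ge e^R$. By Ville's inequality and a union bound, the probability that this ever happens is at most $(K+1)e^{-R}\le\delta/2$.

Otherwise, at every $t\le\zeta$, more than half of the copies are within $10\nu+4\varphi+\varphi=\varepsilon/12$ of $\nabla\mathcal L(\theta_t)$. The three terms are the noise, the accumulated clipping bias and the truncation bias. By Lemma 5, every $t\le\zeta$ is good. Hence the algorithm stops at $\zeta$, and (5) holds at all earlier steps.

**Cost.** There are at most $1+\sum_{t<\zeta}b_t$ refreshes. By (6) and Proposition 1, the conditional expected costs of all calls sum to at most $\bar N=8000\,nR(1+\Lambda\Delta/\varepsilon)$.

The cost $X$ of one call is a Poisson sum of terms in $[0,n]$. Since $e^x-1\le2x$ on $[0,1]$,
$$\mathbb E[e^{X/n}\mid\text{past}]\le\exp\big(2\,\mathbb E[X\mid\text{past}]/n\big).$$
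Thus $\exp\big(\sum(X-2\mathbb E[X\mid\text{past}])/n\big)$ is a supermartingale over the calls. With probability at least $1-\delta/2$, the total cost is at most $2\bar N+n\ln(2/\delta)$. ∎

### A.3 Proof of Theorem 2

The instance has $m-1$ easy prompts and one hard prompt. The easy prompts reward progress along a clock coordinate, but each unit of progress requires a new hidden key. Only the hard prompt indicates the next key, and its responses are rarely accepted.

**Parameters.** Set
$$d=\lceil(3+1/\alpha)\log_2\Gamma\rceil,\qquad D=11d+1,\qquad h=\frac L{18D},\qquad \rho=4+4\sqrt{2\ln(720\,dD\Gamma)},$$
$$m=\Big\lfloor\frac{\sqrt h}{145\,\rho d\,\varepsilon}\Big\rfloor,\qquad T=\Big\lfloor\frac{\Delta m}{20}\Big\rfloor,\qquad q=\Big(\frac{4\sqrt L}{mM}\Big)^{1/\alpha}.$$
For $C_\alpha$ large enough, $m=\Theta_\alpha\big(\sqrt L/(\varepsilon\ln^2\Gamma)\big)$ and $T\ge2D+3$. We also have
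$$12T+4\le m\le\sqrt L/\varepsilon\le\Gamma,\qquad 1\le1/q\le\Gamma^{1/\alpha}.$$

**The model.** On every prompt, $y\sim\mathcal N(\theta,I_D/h)$ and, independently, $z\sim\mathrm{Unif}[0,1]$. Thus $-\ln\pi_\theta$ is $h$-smooth and $h$-strongly convex, with $h\le L$. Take $\theta_0=0$.

We use the coordinates $\vartheta=\sqrt h\,\theta/\rho$ and $X=\sqrt h\,y/\rho$. Then $X=\vartheta+Z/\rho$ with $Z$ standard normal. Write $X=(t,u^0,\dots,u^{10})$, with $t\in\mathbb R$ and each block in $\mathbb R^d$.

**The verifiers.** A verifier is indexed by keys $k_1,\dots,k_T\in\{\pm1\}^d$. Let $\operatorname{ramp}(x)=\min\{1,\max\{0,x\}\}$. For $1\le j\le T$, define
$$c_{j,l}=k_{j,l}\,u_l^{\,j\bmod11},\qquad c_j=\min_{l\le d}c_{j,l},\qquad \sigma_j=\operatorname{ramp}(c_j-2),\qquad \beta_j=\operatorname{ramp}(c_j).$$
Set $\sigma_j=\beta_j=1$ for $j\le0$, and $\sigma_j=\beta_j=0$ for $j>T$. A point *hits* key $j$ if $c_j>0$ there, that is, if the signs of the relevant block equal $k_j$. Put
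$$\psi=\sum_{j\in\mathbb Z}(1-|t-j|)_+\,\sigma_j,\qquad H=T+1+t(1-2\psi)+\sum_{r=0}^{10}\sum_{l=1}^d(|u_l^r|-4)_+,$$
$$B=\frac1{6d}\sum_{j=1}^T\operatorname{ramp}(3-|t-j|)\,\Big(\max_{|j'-j|\le2}\beta_{j'}\Big)\sum_{l=1}^d\operatorname{ramp}\Big(\frac{c_{j,l}+6}{12}\Big).$$
Prompt $i$ accepts exactly when $z\le e^{-f_i(X)}$, where
$$f_i=\frac{2H}{m-1}\quad(i<m),\qquad f_m=\ln\frac1q+1-B .$$

We have $0\le\psi\le1$, with $\psi=1$ for $t\le0$ and $\psi=0$ for $t\ge T+1$. Hence $0\le H\le T+1+\|X\|_1$. The function $\psi$ is $1$-Lipschitz in each coordinate, so every partial derivative of $H$ is at most $2T+3\le3T$ in absolute value.

At most six terms of the outer sum in $B$ are nonzero at any point. Hence $0\le B\le1$ and $|\partial_tB|\le1$, and every other partial derivative of $B$ is at most $2$ in absolute value. All statements about derivatives of $H$ and $B$ hold almost everywhere.

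**Lemma 3 (Admissibility).** Part 1 of Theorem 2 holds. Moreover, for all $i$ and $\theta$,
$$Q_i^\theta\big(\|X-\vartheta\|_\infty>\tfrac14\big)\le\frac1{144\,d\,\Gamma}. \tag{7}$$

*Proof.* The function $Z\mapsto f_i(\vartheta+Z/\rho)$ is $1$-Lipschitz in each coordinate. Let $\phi$ be the standard normal density. Under $Q_i^\theta$, the conditional density of one coordinate of $Z$ given the others is therefore at most
$$\frac{e^{|x|}\phi(x)}{\int e^{-|x'|}\phi(x')\,dx'}\le e^{1+|x|}\phi(x)=e^{3/2}\phi(|x|-1).$$
It follows that $\mathbb EZ_l^2\le4e^{3/2}\le18$, and that $\Pr(|Z_l|>x)\le5e^{-(x-1)^2/2}$ for $x\ge1$. A union bound with $x=\rho/4$ gives (7). The score is $\sqrt h\,Z$, so its posterior second moment is at most $18hD=L$.

By Jensen's inequality, $-\ln p_i\le\mathbb Ef_i(X)$, with the expectation taken under the model. Since $\ln(1/q)\le d\le T$,
$$m\,\mathcal L(\theta_0)\le2(T+1+D)+1+\ln(1/q)\le4T .$$
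Hence $\mathcal L(\theta_0)\le\Delta$.

The easy prompts have equal losses, so on $\mathcal S$ each has loss at most $4T/(m-1)\le1$. The hard prompt always has $p_m\ge q/e$. Using $e^\alpha\le2$,
$$M_\alpha\le2\sqrt L\,\big(1+q^{-\alpha}/m\big)=2\sqrt L+M/2\le M. \qquad ∎$$

**Lemma 4 (No early stationary points).** If $\vartheta$ hits neither key $T-1$ nor key $T$, then $\|\nabla_\theta\mathcal L(\theta)\|>\varepsilon$.

*Proof.* Let $\mathcal C=\vartheta+[-\frac14,\frac14]^D$. We first find a signed coordinate direction $\mathbf e$ such that
$$2\sup_{\mathcal C}\partial_{\mathbf e}H-\inf_{\mathcal C}\partial_{\mathbf e}B\le-\frac1{72d}. \tag{8}$$
Let $t_0$ be the clock coordinate of $\vartheta$, and let $I=\{j\in\mathbb Z:|j-t_0|<5/4\}$. Only indices in $I$ contribute to $\psi$ on $\mathcal C$, and any two of them differ by at most $2$.

*Case 1: on $\mathcal C$, the functions $\sigma_j$ with $j\in I$ are all identically $0$ or all identically $1$.* Then $\partial_tH$ is identically $1$ or identically $-1$ on $\mathcal C$. Take the clock direction with $\partial_{\mathbf e}H=-1$. Since $|\partial_tB|\le1$, (8) holds.

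*Case 2: otherwise.* There are $j',j\in I$ such that $\sigma_{j'}$ is not identically $0$ and $\sigma_j$ is not identically $1$ on $\mathcal C$. In particular, $j'\le T$ and $j\ge1$.

If $j'\ge1$, then $c_{j'}>2$ somewhere on $\mathcal C$, so $c_{j'}>3/2$ everywhere on it. Thus $\beta_{j'}\equiv1$ on $\mathcal C$, which is also true when $j'\le0$. If $j>T$, then $j'\in\{T-1,T\}$ and $\vartheta$ hits key $j'$, contrary to the hypothesis. So $1\le j\le T$, and some $l$ has $c_{j,l}<7/2$ throughout $\mathcal C$. Let $\mathbf e$ be the direction that increases $c_{j,l}$.

On $\mathcal C$, the functions $\psi$ and $B$ involve only keys whose indices are at distance less than $21/4$ from $t_0$. There are at most $11$ such indices and they are consecutive, so they use different blocks. Moving along $\mathbf e$ therefore changes only $c_{j,l}$ among the relevant signed coordinates.

Both $\psi$ and $B$ are nondecreasing in $c_{j,l}$, and $\psi$ depends on it only where $t>0$. The penalty $(|c_{j,l}|-4)_+$ is nonincreasing for $c_{j,l}<4$. Hence $\partial_{\mathbf e}H\le0$ and $\partial_{\mathbf e}B\ge0$ on $\mathcal C$. There are two subcases.

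* If $c_{j,l}(\vartheta)<-5$, the penalty gives $\partial_{\mathbf e}H\le-1$ on $\mathcal C$.
* Otherwise $|c_{j,l}|<6$ on $\mathcal C$. In the $j$-th term of $B$, the time factor and the maximum both equal $1$ on $\mathcal C$. So $\partial_{\mathbf e}B\ge1/(72d)$.

This proves (8).

Differentiating $p_i=\mathbb E\,e^{-f_i(\vartheta+Z/\rho)}$ in $\vartheta$ gives
$$m\,\partial_{\mathbf e}\mathcal L=2\,\mathbb E_{Q_1^\theta}\partial_{\mathbf e}H-\mathbb E_{Q_m^\theta}\partial_{\mathbf e}B .$$
By (7), (8) and the global derivative bounds, the right side is at most
$$-\frac1{72d}+\frac{12T+4}{144\,d\,\Gamma}\le-\frac1{144d}.$$
Returning to $\theta$, we obtain $\|\nabla_\theta\mathcal L\|\ge\sqrt h/(144\,\rho dm)>\varepsilon$. ∎

**The keys are found slowly.** Draw the keys independently and uniformly. Let the learner use at most $N_0=T/(32q)$ rollouts on each prompt. We may assume that it respects this limit on every sequence of verdicts.

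For $J\ge0$, let $H^J$ and $B^J$ be obtained from $H$ and $B$ by setting $\sigma_j=\beta_j=0$ for all $j>J$. Then:

* $H^J$ depends only on keys with index at most $J$;
* $B^J$ depends only on keys with index at most $J+2$;
* $H=H^J$ and $B=B^J$ at any point that hits no key with index above $J$.

Call a rollout *revealing* if it is on prompt $m$ and has $z\le q$. All other rollouts on prompt $m$ are rejected, whatever the keys.

Consider a modified experiment in which each verdict is computed from $H^J$ and $B^J$, where $J$ is twice the number of earlier revealing rollouts. Couple it to the true experiment by using the same keys, the same learner randomness and the same sampling noise.

In the modified experiment, a verdict depends only on keys with index at most the value of $J$ after that rollout. By induction, at any stage the event $\{J=j\}$ is determined by $k_1,\dots,k_j$ and the randomness other than the keys. On this event, the same is true of the history and of the next sampled point or the final output. The remaining keys are therefore still independent and uniform. So each sampled point, and the output, hits a key with index above the current $J$ with probability at most $T2^{-d}$. The probability of any such hit is at most
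$$(mN_0+1)\,T\,2^{-d}\le\Big(\frac{\Gamma^{2+1/\alpha}}{32}+1\Big)\Gamma\,2^{-d}\le\frac18 .$$

The expected number of revealing rollouts in the modified experiment is at most $qN_0$. By Markov's inequality, the final value of $J$ is at least $T-1$ with probability at most $2qN_0/(T-1)\le1/8$.

Outside these two events, the experiments coincide and the output hits neither key $T-1$ nor key $T$. By Lemma 4, the learner fails with probability at least $3/4$ on average over the keys, and hence for some fixed choice of keys. Finally,
$$N_0=\frac T{32}\Big(\frac{mM}{4\sqrt L}\Big)^{1/\alpha}\ge N_*$$
when $c_\alpha$ is small enough. ∎

## Appendix B. Technical Lemmas

**Poisson sums** (Campbell's theorem; Kingman, 1993). Let $S$ be the sum of independent marks $Y$ attached to the points of a Poisson process with finite intensity measure $\omega$. If $\int\mathbb E\|Y\|^2\,d\omega<\infty$, then
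$$\mathbb ES=\int\mathbb EY\,d\omega,\qquad \mathbb V(S)=\int\mathbb E\|Y\|^2\,d\omega .$$
For bounded real marks, $\ln\mathbb Ee^S=\int\mathbb E(e^Y-1)\,d\omega$.

**Ville's inequality.** A nonnegative supermartingale with $Y_0=1$ satisfies $\Pr(\sup_jY_j\ge x)\le1/x$ for every $x>0$.

**Lemma 5 (Median selection).** For each of the vectors $g^1,\dots,g^R$, take the smallest closed ball centered at it that contains more than half of the vectors. The *median* is a vector whose ball has the least radius. If more than half of the vectors are within $\varrho$ of a point $g^\star$, the median is within $3\varrho$ of $g^\star$.

*Proof.* The ball of any vector within $\varrho$ of $g^\star$ has radius at most $2\varrho$, so the same holds for the median. Two majorities intersect, so the ball of the median contains a vector within $\varrho$ of $g^\star$. ∎
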